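# A Uniform Oracle Property for Multi-task Sparse Learning and the Number of Tasks It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle property says that a sparse estimator behaves as if the relevant variables were known. For a fixed number of tasks it cannot hold uniformly in the coefficients, so it does not justify the confidence intervals that it suggests. We show that many tasks remove this obstruction, and we determine how many are needed. Consider $K$ Gaussian regressions with $n$ observations each, sharing at most $s$ of $p$ variables and with otherwise arbitrary coefficients. We ask that no irrelevant variable be selected and that, for all contrasts at once, the errors across tasks follow a normal law with at most the oracle variance. For every well-conditioned design, this is possible if and only if $K\gg s\log p$. For a common Gaussian design with unknown covariance, $n\gtrsim s\log p$ and $p\ge s^3$, it is possible if and only if $K\gg s\log p+s^3\log^2p/n$. In both cases we find the minimax rate of the normal approximation. Our procedures learn weights on the tasks, and run in polynomial time when $s\asymp p$ or $n\asymp s\log p$. Adaptive multi-task lasso and elastic-net need $K\gg s^2\log p$ even for orthogonal designs. We also show that the sparsity limit for root-$n$ estimation of one variable's coefficients moves from $\sqrt n/\log p$ to $\sqrt{nK}/\log p$.

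## 1 Introduction

Multi-task sparse learning fits $K$ regressions together, assuming that they involve the same few variables. Estimators for this problem are often judged by the *oracle property* [9]: irrelevant variables are discarded, and the other coefficients are asymptotically normal with the variance of least squares on the true model. Building on [22, 23], Chen, He, Lawrence and Carbonell [7] studied this property for adaptive multi-task lasso and elastic-net, with $K$ fixed and $p<n$. They left the case of growing $K$ open. Their fMRI study lies in that case, with $n=60$, $p=218$ and up to $K=4500$ tasks.

Two obstacles limit the use of such results for inference. (1) The oracle property holds only pointwise. Leeb and Pötscher [14] showed that every estimator which discards irrelevant variables has unbounded worst-case scaled risk, like Hodges' estimator. Honest confidence sets around it must be large [18]. The cause is a coefficient that is too small to detect but too large to ignore. (2) For $p>n$, one can give up sparsity of the estimator and debias it [21, 11]. But Cai and Guo [5] showed that, with unknown design covariance, root-$n$ inference still requires $s\lesssim\sqrt n/\log p$.

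In this paper we show that both obstacles recede as $K$ grows, if errors are assessed across tasks. With enough tasks, whatever is too small to detect is also small enough to ignore. We define a *uniform oracle property*, which has no minimum signal condition and no model for the coefficients. We prove that it is attainable exactly when $K/L\to\infty$, with $L$ as follows.

| Design | $L$ |
|---|---|
| Any task-specific designs with eigenvalues bounded above and below | $s\log p$ |
| Common Gaussian design, unknown covariance, $n\gtrsim s\log p$, $p\ge s^3$ | $s\log p+s^3\log^2p/n$ |

The minimax error of the normal approximation is of order $\min\{1,(L/K)^{1/4}\}$. Above the threshold, the textbook least squares intervals on the selected model cover the true coefficients for the nominal fraction of tasks. They are no longer than the oracle's intervals.

Earlier results for growing $K$ bound the estimation error, or recover the support under a minimum signal condition [16, 12]. Bellec and Romon [2] debias the multi-task lasso to obtain intervals for a given task and ellipsoids for a row. They assume $sK/n\to0$, so their conditions tighten as $K$ grows. Simultaneous post-selection inference [3] widens the intervals and targets the coefficients of the selected submodel. Coverage averaged over units is a standard criterion in empirical Bayes inference [1].

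The closest work is by Collier and Dalalyan [8], who estimate the sum of the rows in the row-sparse sequence model. In our notation, their subset search has risk $O(sK+s^2\log p)$, while group thresholding pays $s^2\sqrt K$. So the scales $K\approx s$ and $K\approx s^2$ already appear there, for the risk of one fixed functional. Our problem also requires no false selections, a limiting law for all contrasts, and correlated designs. To our knowledge, neither threshold in the table was known.

Section 2 defines the uniform oracle property. Section 3 gives the procedures, and Section 4 treats their computation. Section 5 states the main theorems. Section 6 compares them with the method of [7], and Section 7 concludes. The proofs are in the Appendix.

## 2 Background

We observe

$$y^{(k)}=X^{(k)}\beta^{(k)}+\epsilon^{(k)},\qquad k=1,\dots,K, \tag{2.1}$$

where $X^{(k)}$ is $n\times p$ and the $\epsilon^{(k)}$ are independent $N(0,\sigma^2I_n)$. The variance is known, and we set $\sigma=1$. Let $B$ be the $p\times K$ matrix with columns $\beta^{(k)}$ and rows $\beta_j$, and let $S=\{j:\beta_j\ne0\}$. Our only assumption on $B$ is $|S|\le s$.

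We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $^+$ for the pseudo-inverse. A set used as a subscript selects columns of a design matrix and rows of a coefficient matrix. Put $\Psi_k=X^{(k)\top}X^{(k)}/n$. For least squares on a set $T$, the scaled variance of a contrast $\alpha\in\mathbb R^p$ is

$$V_k(\alpha,T)=\alpha_T^\top(\Psi_{k,TT})^{-1}\alpha_T=\max_{\operatorname{supp}h\subseteq T}\,(2\alpha^\top h-h^\top\Psi_kh). \tag{2.2}$$

In particular, $V_k(\alpha,T)\le V_k(\alpha,S)$ whenever $T\subseteq S$.

An *estimator* is a pair $(\widehat S,\widehat B)$, possibly randomized, such that the rows of $\widehat B$ outside $\widehat S$ vanish. Let $d(F,G)$ be the supremum of $\int f\,\mathrm d(F-G)$ over 1-Lipschitz functions with $|f|\le1$. This distance metrizes weak convergence. On the event $\widehat S\subseteq S$, define

$$D=\sup_{\|\alpha\|\le1}d\Big(\frac1K\sum_{k}\delta_{\sqrt n\,\alpha^\top(\widehat\beta^{(k)}-\beta^{(k)})},\ \frac1K\sum_{k}N\big(0,V_k(\alpha,\widehat S)\big)\Big). \tag{2.3}$$

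DEFINITION 2.1. *A sequence of estimators has the* uniform oracle property *if, for every $\varepsilon>0$,*

$$\sup_{B:\,|S|\le s}\Pr\big(\widehat S\not\subseteq S\ \text{ or }\ D>\varepsilon\big)\to0 .$$

*For random designs, the supremum also runs over the design covariance.*

The contrast may be chosen after seeing the data. It may also involve discarded variables, so selecting nothing does not qualify. Some aggregation over tasks is unavoidable: if only one task has signal, the others are pure noise and the result of [14] applies to that task.

The central quantity is the bias caused by missed variables. Let $\beta^{(k)}[T]=(X_T^{(k)})^+X^{(k)}\beta^{(k)}$, padded with zeros, and put

$$\operatorname{Bias}(T)=\sup_{\|\alpha\|\le1}\frac nK\sum_k\big(\alpha^\top(\beta^{(k)}[T]-\beta^{(k)})\big)^2. \tag{2.4}$$

## 3 Selection with Adaptive Task Weights

The method of [7] uses a first estimate to weight each variable according to the norm of its row. We use a first estimate to weight the *tasks*. If the missed variables together cause a large bias, the data reveal how that bias varies from task to task. Weighting the tasks by this pattern concentrates the signal enough to find one more relevant variable. We repeat this until nothing more is found.

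Below, $b\in(0,1]$ is the eigenvalue bound of Section 5 and $t=\min\{p,\lceil9s/b^4\rceil\}$. Ties are broken by a fixed rule. A zero vector, when normalized, is replaced by a fixed unit vector.

We first make independent copies of the data. Suppose that $Y$ is a fixed matrix plus standard Gaussian noise. Draw two further standard Gaussian matrices, and mix the three matrices by a $3\times3$ orthogonal matrix with first column $(1,1,1)^\top/\sqrt3$. In each of the two cases below, this gives

$$Y_i=A\Theta+E_i,\qquad i=1,2,3, \tag{3.5}$$

with independent standard Gaussian $E_i$.

- For a common design $X$, take $Y=(y^{(1)},\dots,y^{(K)})$. Then $A=X/\sqrt n$ and $\Theta=\sqrt{n/3}\,B$.
- For task-specific designs with $\Psi_k\succeq bI$, let column $k$ of $Y$ be $\sqrt{nb}\,(X^{(k)})^+y^{(k)}$ plus independent $N(0,I-b\Psi_k^{-1})$ noise. Then $A=I_p$ and $\Theta=\sqrt{nb/3}\,B$.

For disjoint sets $J$ and $U$, let $G_k=G_k(J,U)$ be the matrix that maps $h\in\mathbb R^U$ to $\big((\Psi_{k,JJ})^{-1}\Psi_{k,JU}h,\,-h\big)\in\mathbb R^{J\cup U}$. If $S\subseteq J\cup U$, then $G_k\beta_U^{(k)}$ is the bias vector $\beta^{(k)}[J]-\beta^{(k)}$.

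---

**Algorithm 1** Task-Weighted Selection for Task-Specific Designs

**Input:** The data, $Y_1$, $Y_2$ and $s$. Start with $J=\emptyset$.

**Iterate** while $|J|<p$:

1. For each $U\subseteq J^c$ of size $\min\{s,p-|J|\}$, let $Z$ have columns $G_k(Y_1)_U^{(k)}$. Choose $U$ and a unit vector $u$ to maximize $u^\top(ZZ^\top-\sum_kG_kG_k^\top)u$.
2. Put $v=Z^\top u/\|Z^\top u\|$. For $j\in U$, define $\omega_j\in\mathbb R^K$ by $\omega_{jk}=v_k(G_k^\top u)_j$.
3. Let $z_j=\sum_k\omega_{jk}(Y_2)_{jk}$. Add to $J$ all $j\in U$ with $|z_j|>\sqrt{10\log p}\,\|\omega_j\|$. Stop if there are none.

**Output:** $\widehat S=J$, and least squares on $\widehat S$ from the original data.

---

When $p>n$, full least squares is unavailable. For a common design we first screen the variables, and then test them with a debiasing matrix $W=(w_1,\dots,w_p)$ as in [21, 11]. Let $P_T$ be the projection on the column span of $A_T$, and let $P_T^\perp=I-P_T$.

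---

**Algorithm 2** Task-Weighted Selection for a Common Design

**Input:** The data, $Y_1,Y_2,Y_3$, $s$, $W$ and a threshold $\lambda$.

**Screening:** Choose $T$ of size $s$ to minimize $\rho(T)=\max_{|U|\le s}\|(P_{T\cup U}-P_T)Y_1\|$.

**Initialization:** Put $R=T$ and $Z=A_T^+Y_1$. Draw $\Gamma$ with $K$ independent $N(0,b^{-1}I-W_T^\top W_T)$ columns.

**Iterate** while $R\ne\emptyset$:

1. Choose a unit vector $u$ supported on $R$ to maximize $u^\top\big(ZZ^\top-K(A_T^\top A_T)^{-1}\big)u$. Put $v=Z^\top u/\|Z^\top u\|$.
2. Let $\widetilde\theta$ be the estimate that Algorithm 3 returns for the single response $Y_2v$. For $j\in R$, put
$$z_j=\widetilde\theta_j+w_j^\top(Y_3v-A\widetilde\theta)+(\Gamma v)_j. \tag{3.6}$$
3. Remove from $R$ all $j$ with $|z_j|>\lambda$. Stop if there are none.

**Output:** $\widehat S=T\setminus R$, and least squares on $\widehat S$ from the original data.

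---

Several of these devices have earlier sources. Copying data by adding noise, and then projecting on a learned direction, are used for sparse PCA in [6]. Adding noise to make test statistics independent appears in [15]. Our control of false selections is in the spirit of sequential rejection [10].

## 4 Computation

The estimate $\widetilde\theta$ comes from a local search of the kind analyzed in [19]. For a response matrix $Y$ with $K$ columns, let $\operatorname{RSS}(T)=\|P_T^\perp Y\|_F^2$.

---

**Algorithm 3** Swap Search

**Input:** $A$ and $Y$. Start with $T=\{1,\dots,t\}$.

**Iterate** $\lceil8sb^{-2}\log(\|Y\|_F^2+tK)\rceil$ times, unless $t=p$: add the variable that decreases RSS most, then delete the variable that increases it least.

**Output:** $T$, and $A_T^+Y$ padded with zeros.

---

Algorithms 1 and 2 each run for at most $p+1$ rounds. Their only expensive parts are the searches over subsets and the choice of $W$. There are two ways to avoid these.

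- Run Algorithm 1 with $s=p$. Then $U=J^c$, and each round solves one eigenvalue problem.
- Run Algorithm 2 with $W=0$, and take $T$ from Algorithm 3 applied to $Y_1$. We call this the *fast version*.

Both use polynomially many least squares and eigenvalue computations.

## 5 Statistical Property

We consider three alternative assumptions on the design.

**(A1)** All eigenvalues of every $\Psi_k$ lie in $[b,1/b]$.

**(A2)** The design is common, and $A=X/\sqrt n$ satisfies $b\|h\|^2\le\|Ah\|^2\le\|h\|^2/b$ for all $3t$-sparse $h$.

**(A3)** The design is common and has independent $N(0,\Sigma)$ rows. The matrix $\Sigma$ is unknown, with eigenvalues in $[1/2,2]$. Also $n\ge C_0s\log p$ for a large absolute constant $C_0$. We set $b=1/4$.

The parameters of Algorithm 2 are chosen as follows.

**(B1)** For some $\nu\ge0$, all $j$ and all $2t$-sparse $h$,

$$\|Wh\|^2\le\|h\|^2/b,\qquad |e_j^\top(W^\top A-I)h|\le\nu\|h\|. \tag{5.7}$$

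The choice $W=0$, $\nu=1$ is always allowed, and the fast version uses it. Otherwise, under (A3), we take $\nu^2=C_1s\log p/n$ for a large constant $C_1$, and let $W$ be the solution of (5.7) with least Frobenius norm. This depends on $X$ only.

**(B2)** $\lambda=C_2\sqrt{(1+s\nu^2)\log p}$ for a large constant $C_2=C_2(b)$.

Put $\psi(x)=\max\{\sqrt x,x\}$ and

$$L=\begin{cases}s\log p&\text{under (A1)},\\ (1+s\nu^2)\,s\log p&\text{under (A2)},\\ s\log p+s^3\log^2p/n&\text{under (A3)}.\end{cases} \tag{5.8}$$

From now on, $c$, $C$ and $p_0$ are positive constants that depend only on $b$. The values of $c$ and $C$ may change from line to line.

THEOREM 5.1. *Use Algorithm 1 under (A1), and Algorithm 2 with (B1)–(B2) under (A2) or (A3). For every $K\ge1$ and every $B$ with $|S|\le s$, the following hold with probability at least $1-C/p$.*

1. *$\widehat S\subseteq S$.*
2. *$\operatorname{Bias}(\widehat S)\le C\psi(L/K)$.*
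3. *$D\le C(L/K)^{1/4}$.*
4. *For all $\alpha\ne0$ supported on $\widehat S$, the empirical distribution of*
$$\sqrt n\,\alpha^\top(\widehat\beta^{(k)}-\beta^{(k)})\big/V_k(\alpha,\widehat S)^{1/2},\qquad k=1,\dots,K,$$
*is within $d$-distance $C(L/K)^{1/4}$ of $N(0,1)$.*

*The fast version of Algorithm 2 satisfies the same statements with $L=s^2\log p$.*

No estimator improves on these rates.

THEOREM 5.2. *Let $p\ge p_0$, $1\le s\le p$ and $K\ge1$. Fix any designs satisfying (A1), or assume (A3) and $p\ge s^3$. For every estimator there is a $B$ with $|S|\le s$ (and a $\Sigma$, under (A3)) such that, with probability at least $1/10$, either $\widehat S\not\subseteq S$ or*

$$\operatorname{Bias}(\widehat S)\ge c\,\psi(L/K)\quad\text{and}\quad D\ge c\min\{1,(L/K)^{1/4}\}.$$

COROLLARY 5.1. *In either setting of Theorem 5.2, let $p\to\infty$. An estimator with the uniform oracle property exists if and only if $K/L\to\infty$.*

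Our last theorem concerns one prescribed variable. Here we ask only for the root-$n$ rate, and do not require a sparse estimator.

THEOREM 5.3. *Assume (A3). There is an estimator $\check\beta_1\in\mathbb R^K$ of the first row such that, with probability at least $1-C/p$,*

$$\sqrt n(\check\beta_1-\beta_1)=\big(w_1^\top\epsilon^{(k)}\big)_{k\le K}+r,\qquad \frac{\|r\|^2}{K}\le C\Big(\frac{s\log p}{n}+\frac{s^2\log^2p}{nK}\Big),$$

*and $c\le\|w_1\|\le C$. Conversely, let $s\ge2$ and $p\ge\max\{p_0,s^3\}$. For every estimator $\check\beta_1$ there is a pair $(B,\Sigma)$ such that, with probability at least $2/5$,*

$$\frac nK\|\check\beta_1-\beta_1\|^2\ge c\,\frac{s^2\log^2p}{nK}.$$

In this range, root-$n$ error per task is therefore attainable if and only if $s\log p\lesssim\sqrt{nK}$. For $K=1$ this is the boundary of [5]. If $p\to\infty$ and $s\log p\ll\min\{n,\sqrt{nK}\}$, normal intervals with standard error $\|w_1\|/\sqrt n$ have nominal average coverage in the limit. No sparsity of $\Sigma^{-1}$ is needed.

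REMARK 1. Under (A1), $s$ need not be known. Proposition 8.1 shows that Algorithm 1 makes a false selection with probability at most $4p^{-3}$, whatever value of $s$ it is given. Take the union of its outputs over $s=1,\dots,p$, and then continue the rounds from this union, cycling through all $s$, until no value of $s$ adds a variable. The proofs in the Appendix apply to this procedure with $s=\max\{|S|,1\}$, since it performs only $O(p^3)$ tests.

REMARK 2. The polynomial-time procedures of Section 4 need $K\gg p\log p$ and $K\gg s^2\log p$, respectively. By Theorem 5.2, the first is optimal among all estimators when $s\asymp p$. The second is optimal under (A3) when $n\asymp s\log p$ and $p\ge s^3$. Elsewhere we expect a computational gap. For orthogonal designs, the test $\widehat S\ne\emptyset$ of a uniform oracle estimator detects an $s$-sparse principal component of constant strength from $K$ samples. This is conjectured to be hard for $K$ polynomially below $\min\{p,s^2\}$; see [4] for related evidence. None of our theorems uses this conjecture.

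## 6 Comparison with Adaptive Multi-task Elastic-Net

The comparison in this section is analytic; we report no experiments.

**6.1 Orthogonal Designs.** Let $\Psi_k=I$ for all $k$, and put $\zeta_j=\big(X_j^{(k)\top}y^{(k)}/\sqrt n\big)_{k\le K}$. Both optimization problems of [7] then separate over rows. The adaptive weight $\widehat w_j$ is nonincreasing in $\|\zeta_j\|$, and variable $j$ is kept when $2\sqrt n\|\zeta_j\|>\lambda_1^*\widehat w_j$. So, for every tuning, the method keeps the rows whose norm exceeds some cutoff.

PROPOSITION 6.1. *Let $\Psi_k=I$ and $p\ge p_0$. Suppose that $\widehat S=\{j:\|\zeta_j\|>\widehat\tau\}$, where $\widehat\tau$ may depend on the data. For some $B$ with $|S|\le s$, with probability at least $1/10$, either $\widehat S\not\subseteq S$ or $D\ge c\min\{1,(s^2\log p/K)^{1/4}\}$.*

Adaptive multi-task lasso and elastic-net thus need at least order $s$ times as many tasks as necessary. The first simulation of [7] has $s\approx p/3$. For an orthogonal design with this sparsity, they need $K\gg p^2\log p$, while Algorithm 1 needs $K\gg p\log p$ and runs in polynomial time.

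**6.2 The fMRI Dimensions.** The study in [7] has $n=60$, $p=218$ and $s=10$, so $s\log p+s^3\log^2p/n\approx540$. One participant supplies $K=500$ tasks, and the pooled data supply $K=4500$. These figures only show that the threshold has a realistic size. Our constants are not explicit, and those data do not satisfy our assumptions.

## 7 Conclusion

With enough tasks, the oracle property holds uniformly over all sparse coefficient matrices. We found the required number of tasks, the minimax rate of the normal approximation, and the minimax bias for every $K$. We also found the sparsity limit for root-$n$ estimation of a row.

Our procedures rely on independent Gaussian noise of known variance. Noise with unknown correlation across tasks is the most important extension for imaging. The exact threshold under (A3) for $p<s^3$ also remains open.

## References

[1] T. B. Armstrong, M. Kolesár, and M. Plagborg-Møller. Robust empirical Bayes confidence intervals. *Econometrica*, 90, 2022.

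[2] P. C. Bellec and G. Romon. Chi-square and normal inference in high-dimensional multi-task regression. arXiv:2107.07828, 2021.

[3] R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. *Annals of Statistics*, 41, 2013.

[4] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*, 2013.

[5] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45, 2017.

[6] T. T. Cai, Z. Ma, and Y. Wu. Sparse PCA: optimal rates and adaptive estimation. *Annals of Statistics*, 41, 2013.

[7] X. Chen, J. He, R. Lawrence, and J. G. Carbonell. Adaptive multi-task sparse learning with an application to fMRI study. In *SIAM International Conference on Data Mining*, 2012.

[8] O. Collier and A. S. Dalalyan. Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495, 2017.

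[9] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 2001.

[10] J. J. Goeman and A. Solari. The sequential rejection principle of familywise error control. *Annals of Statistics*, 38, 2010.

[11] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2014.

[12] M. Kolar, J. Lafferty, and L. Wasserman. Union support recovery in multi-task learning. *Journal of Machine Learning Research*, 12, 2011.

[13] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

[14] H. Leeb and B. M. Pötscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142, 2008.

[15] X. Li and W. Fithian. Whiteout: when do fixed-X knockoffs fail? Preprint, 2021.

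[16] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 39, 2011.

[17] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

[18] B. M. Pötscher. Confidence sets based on sparse estimators are necessarily large. *Sankhyā A*, 71, 2009.

[19] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20, 2010.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B*, 76, 2014.

[22] H. Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 2006.

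[23] H. Zou and H. H. Zhang. On the adaptive elastic-net with a diverging number of parameters. *Annals of Statistics*, 37, 2009.

## 8 Appendix

We may assume $p\ge3$. Put

$$\ell=s\log p,\qquad \Delta=\sqrt{K\ell}+\ell,\qquad \Delta_F=\sqrt{Ks\ell}+\ell .$$

Note that $s\le t\le Cs$, and that there are at most $p^{2m}$ sets of at most $m$ variables. We use the following bound from [13]. If $g_1,\dots,g_N$ are independent standard normal and $0\le c_i\le\bar c$, then

$$\Pr\Big(\Big|\sum_ic_i(g_i^2-1)\Big|>2\bar c\,(\sqrt{Nx}+x)\Big)\le2e^{-x}. \tag{8.9}$$

### 8.1 Two Lemmas

The first lemma says that a large signal remains large after projection on the learned task weights.

LEMMA 8.1. *Let $Z=M+N$ have at most $3t$ rows and $K$ columns. Here $M$ is fixed, and $N$ has independent centered Gaussian columns with covariances at most $b^{-2}I$. Let $\Pi$ be a fixed orthogonal projection of rank at most $3t$ with $M\Pi=M$. With probability at least $1-p^{-10t}$,*

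$$\|NN^\top-\mathbb ENN^\top\|\le C\Delta,\qquad\|N\Pi\|\le C\sqrt\ell. \tag{8.10}$$

*On this event, every unit vector $u$ satisfies*

$$\big|u^\top(ZZ^\top-\mathbb ENN^\top)u-\|M^\top u\|^2\big|\le\tfrac12\|M^\top u\|^2+C\Delta. \tag{8.11}$$

*Moreover, with $v=Z^\top u/\|Z^\top u\|$, every $a$ in the range of $\Pi$ satisfies*

$$\|M^\top u\|^2\le C\big(\Delta+\|a-M^\top u\|^2+\sqrt K\,|a^\top v|+|a^\top v|^2\big). \tag{8.12}$$

*Proof.* For fixed unit vectors $u$ and $w$, the variable $u^\top Nw$ is Gaussian with variance at most $b^{-2}$, and (8.9) applies to $\|N^\top u\|^2$. Take $1/4$-nets of size at most $9^{3t}$ for $u$ and for $w$ in the range of $\Pi$. A union bound with $x=C\ell$ gives (8.10).

The cross term in $\|Z^\top u\|^2$ is $2\langle M^\top u,\Pi N^\top u\rangle$. Its absolute value is at most $\frac12\|M^\top u\|^2+C\ell$, which gives (8.11).

Put $x=\|M^\top u\|$ and $\phi=\|a-M^\top u\|$. To prove (8.12), we may assume $x^2\ge C'(\Delta+\phi^2)$ for a large constant $C'$. Then

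$$a^\top Z^\top u\ge x^2-\phi x-C(x+\phi)\sqrt\ell\ge x^2/2,$$

while (8.11) gives $\|Z^\top u\|^2\le C(K+x^2)$. Hence $x^4\le C|a^\top v|^2(K+x^2)$, which implies (8.12). ∎

The second lemma concerns screening. Under (A2), let $\Theta[T]=A_T^+A\Theta$, padded with zeros. Since $A(\Theta-\Theta[T])=P_T^\perp A\Theta$, every $T$ with $|T|\le t+1$ satisfies

$$\|\Theta-\Theta[T]\|^2\le b^{-1}\|P_T^\perp A\Theta\|^2\le b^{-2}\|\Theta_{S\setminus T}\|^2. \tag{8.13}$$

The same inequalities hold for the Frobenius norm.

LEMMA 8.2. *Assume (A2), and let $Y=A\Theta+E$ with standard Gaussian $E$ and $|S|\le s$. Each of the following holds with probability at least $1-p^{-2t}$.*

1. *The minimizer $T$ of $\rho$, computed from $Y$, satisfies $\|\Theta-\Theta[T]\|^2\le C\Delta$.*
2. *The set returned by Algorithm 3 satisfies $\|\Theta-\Theta[T]\|_F^2\le C\Delta_F$. If $K=1$, the returned estimate is within $C\sqrt\ell$ of $\Theta$.*

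*Proof.* (1) Apply Lemma 8.1 to the coordinates of $Y$ in an orthonormal basis of each span of at most $2s$ columns of $A$. For all unit vectors $q$ in these spans,

$$\big|\|Y^\top q\|^2-K-\|\Theta^\top A^\top q\|^2\big|\le\tfrac12\|\Theta^\top A^\top q\|^2+C\Delta .$$

A set $\bar S\supseteq S$ of size $s$ therefore has $\rho(\bar S)^2\le K+C\Delta$. Hence $\rho(T)^2\le K+C\Delta$. Taking $U=S$ gives $\|\Theta^\top A^\top q\|^2\le C\Delta$ for all unit $q$ in the range of $P_{T\cup S}-P_T$. Thus $\|P_T^\perp A\Theta\|^2\le C\Delta$, and (8.13) finishes the proof.

(2) Put $F(T)=\|P_T^\perp A\Theta\|_F^2$. If $t=p$, then $F=0$. Assume $t<p$.

For $|T|=t$ and $j\notin T$, let $q_j$ be the unit vector along $P_T^\perp A_j$. Adding $j$ decreases RSS by $\|Y^\top q_j\|^2$. For $|U|=t+1$ and $i\in U$, let $r_i$ be the unit vector along row $i$ of $A_U^+$. Deleting $i$ increases RSS by $\|Y^\top r_i\|^2$. Before normalization, all these vectors have squared norm in $[b,1/b]$. Hence

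$$Q_T=\sum_{j\in S\setminus T}q_jq_j^\top,\qquad Q'_U=\sum_{i\in U\setminus S}r_ir_i^\top$$

have norm at most $b^{-2}$ and rank at most $t+1$.

Write $f(Q)=\operatorname{tr}(\Theta^\top A^\top QA\Theta)$. The matrix $P_T^\perp A_{S\setminus T}$ has smallest singular value at least $\sqrt b$, so

$$f(Q_T)\ge b\,\|A_{S\setminus T}^\top P_T^\perp A\Theta\|_F^2\ge b^2F(T).$$

Since $\Theta$ vanishes on $U\setminus S$, (8.13) gives

$$f(Q'_U)\le b^{-1}\|\Theta[U]_{U\setminus S}\|_F^2\le b^{-2}F(U).$$

Now apply (8.9) to the quadratic noise terms and the Gaussian tail bound to the cross terms, with $x=C\ell$. With probability at least $1-p^{-2t}$, all these matrices $Q$ satisfy

$$\big|\operatorname{tr}(Y^\top QY)-K\operatorname{tr}Q-f(Q)\big|\le\tfrac12f(Q)+C\Delta_F,$$

and all $T$ of size $t$ satisfy

$$\big|\|P_TE\|_F^2-tK\big|\le C\Delta_F,\qquad|H(T)-F(T)|\le\tfrac12F(T)+C\Delta_F .$$

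Here $H(T)=\operatorname{RSS}(T)-\|E\|_F^2+tK$.

Suppose that $F=F(T)$ exceeds a large multiple of $\Delta_F$. By averaging over $S\setminus T$, the best addition decreases RSS by at least

$$K+(b^2F/2-C\Delta_F)/s .$$

The enlarged set $U$ has $F(U)\le F$ and $|U\setminus S|\ge8s/b^4$. By averaging over $U\setminus S$, the best deletion increases RSS by at most

$$K+(3b^2F/16+C\Delta_F)/s .$$

The net decrease is at least $b^2F/(4s)$.

An iteration never increases $H$, since the added variable can be deleted again. While $H$ exceeds a large multiple of $\Delta_F$, we have $F\ge H/2$, so $H$ shrinks by a factor $1-b^2/(8s)$. Initially $H\le\|Y\|_F^2+tK$. At the end, therefore, $H\le C\Delta_F$ and $F\le C\Delta_F$. The first claim follows from (8.13).

If $K=1$, then $\Delta_F\le2\ell$. Whether or not $t=p$, the squared error of the estimate is at most $b^{-1}(F+\|P_TE\|^2)\le C\ell$. ∎

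### 8.2 Proof of Theorem 5.1

We prove parts 1 and 2 for each algorithm in turn, and then deduce parts 3 and 4.

PROPOSITION 8.1. *Assume (A1). For any input $s$, Algorithm 1 has $\Pr(\widehat S\not\subseteq S)\le4p^{-3}$. If $|S|\le s$, then also $\operatorname{Bias}(\widehat S)\le C\psi(\ell/K)$ with probability at least $1-C/p$.*

*Proof.* Given $Y_1$, the quantities $U,u,v,\omega$ are functions of the current set $J$. Consider an auxiliary run that may add only variables in $S$. Its path depends only on $Y_1$ and on the rows of $Y_2$ in $S$. The other rows of $Y_2$ are independent standard Gaussian vectors. So along this path, each $z_j$ with $j\notin S$ is conditionally $N(0,\|\omega_j\|^2)$. There are at most $p(p+1)$ such statistics, and each exceeds its threshold with probability at most $2p^{-5}$. If none does, the true run equals the auxiliary run by induction. This proves the first claim.

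The vector $X^{(k)}_{J\cup U}G_kh$ is, up to sign, an orthogonal projection of $X_U^{(k)}h$. Hence $\|G_k\|\le1/b$. Let $M(J,U)$ have columns $G_k\Theta_U^{(k)}$. Apply Lemma 8.1 to all pairs with $J\subseteq S$ and $|U|\le s$, taking $\Pi$ to be the projection on the row space of $M(J,U)$.

For fixed $J$ and given $Y_1$, the sum $\sum_{j\in U}z_j$ is Gaussian. Its mean is $u^\top M(J,U)v$ and its variance is $\sum_j\|\omega_j\|^2\le b^{-2}$. With probability at least $1-1/p$, it is within $C\sqrt\ell$ of its mean for all $J\subseteq S$.

Let $J\subseteq S$ be the final set. If $|J|=p$, there is no bias. Otherwise no statistic exceeded its threshold in the last round, so the Cauchy–Schwarz inequality gives

$$|u^\top M(J,U)v|\le\sqrt{10\log p}\sum_{j\in U}\|\omega_j\|+C\sqrt\ell\le C\sqrt\ell .$$

Now (8.12), with $a=M(J,U)^\top u$, gives $\|M(J,U)^\top u\|^2\le C\Delta$.

Some candidate $U^*$ in Step 1 contains $S\setminus J$. By (8.11) and the maximality of $(U,u)$,

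$$\|M(J,U^*)\|^2\le3\|M(J,U)^\top u\|^2+C\Delta\le C\Delta .$$

Finally, $\operatorname{Bias}(J)=3\|M(J,U^*)\|^2/(bK)$. ∎

PROPOSITION 8.2. *Assume (A2), (B1) and (B2), and let $L=(1+s\nu^2)\ell$. With probability at least $1-C/p$, Algorithm 2 has $\widehat S\subseteq S$ and $\operatorname{Bias}(\widehat S)\le C\psi(L/K)$. The same holds for the fast version, where $\nu=1$.*

*Proof.* Put $\phi=\|\Theta-\Theta[T]\|$. In both versions $|T|\le t$, and Lemma 8.2 gives $\phi^2\le C(\sqrt{KL}+L)$.

Condition on $Y_1$. This fixes $T$ and the vectors $u_R,v_R$ for all nonempty $R\subseteq T$. Each $Y_2v_R$ is a single-task regression with $s$-sparse coefficient vector $\Theta v_R$. By Lemma 8.2 and a union bound over at most $2^t$ sets, $\|\widetilde\theta_R-\Theta v_R\|\le C\sqrt\ell$ for all $R$, with probability at least $1-1/p$.

The matrix $\Xi=W_T^\top E_3+\Gamma$ has independent $N(0,1/b)$ entries and is independent of $Y_2$. By (3.6),

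$$z_j=(\Theta v_R)_j+e_j^\top(W^\top A-I)(\Theta v_R-\widetilde\theta_R)+(\Xi v_R)_j. \tag{8.14}$$

By (5.7), the middle term is at most $C\nu\sqrt\ell$ in absolute value.

Consider an auxiliary run that may remove from $R$ only variables in $S$. Its path depends only on $Y_1$, $Y_2$ and the rows of $\Xi$ in $S$. As before, with probability at least $1-4p^{-3}$, we have $|(\Xi v_R)_j|\le\sqrt{10b^{-1}\log p}$ for all $j\in T\setminus S$ and all $R$ on this path. By (8.14) and (B2), these variables have $|z_j|\le\lambda$. The two runs then agree, so $\widehat S\subseteq S$.

By (8.9), $\max_R\|\Xi v_R\|\le C\sqrt\ell$ with probability at least $1-1/p$. Let $R$ be the final set, and suppose that it is nonempty. All $j\in R$ have $|z_j|\le\lambda$, so (8.14) gives

$$\|\Theta_Rv_R\|\le\sqrt t\,(\lambda+C\nu\sqrt\ell)+C\sqrt\ell\le C\sqrt L .$$

Apply Lemma 8.1 to $A_T^+Y_1$, simultaneously for all sets of size at most $t$. Here $M=A_T^+A\Theta$, and $\Pi$ projects on the row space of $\Theta$. The vector $a=\Theta_T^\top u_R$ has $\|a-M^\top u_R\|\le\phi$ and $|a^\top v_R|\le C\sqrt L$. By (8.11), the maximality of $u_R$, and (8.12),

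$$\|M_R\|^2\le3\|M^\top u_R\|^2+C\Delta\le C(\sqrt{KL}+L).$$

This bound on $\|M_R\|$ is trivial if $R$ is empty. Finally,

$$\|\Theta_{S\setminus\widehat S}\|\le\|\Theta_R\|+\|\Theta_{S\setminus T}\|\le\|M_R\|+2\phi,$$

and (8.13) converts this into the bound on $\operatorname{Bias}(\widehat S)$. ∎

Under (A3), the hypotheses of Proposition 8.2 hold with probability at least $1-C/p$. To see this, consider $W=A\Sigma^{-1}$. The rows of $\sqrt nA$ and $\sqrt nW$ are Gaussian with covariances $\Sigma$ and $\Sigma^{-1}$. The singular values of an $n\times m$ standard Gaussian matrix lie within $C(\sqrt m+x)$ of $\sqrt n$, except with probability $2e^{-x^2}$ [20]. A union bound over supports gives (A2) and the first inequality in (5.7), with $b=1/4$.

Each entry of $W^\top A-I$ is an average of $n$ independent centered sub-exponential variables. By Bernstein's inequality, all entries are at most $C\sqrt{\log p/n}$ in absolute value. So (5.7) is feasible with $\nu^2=C_1\ell/n$. We then condition on $X$. Parts 1 and 2 of Theorem 5.1 are proved.

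The next proposition holds for all $T\subseteq S$ at once, so it applies to the data-dependent set $\widehat S$. It gives parts 3 and 4 when $K\ge L$. When $K<L$ they are trivial, since $d\le2$.

PROPOSITION 8.3. *Assume (A1) or (A2), and let $\eta=(\ell/K)^{1/4}\le1$. With probability at least $1-C/p$, for all $T\subseteq S$, least squares on $T$ makes the distances in parts 3 and 4 at most $C(\operatorname{Bias}(T)^{1/2}+\eta)$.*

*Proof.* Let $g_k$ be the coordinates of $\epsilon^{(k)}$ in an orthonormal basis of the column span of $X_S^{(k)}$. Then

$$\sqrt n\,\alpha^\top(\widehat\beta^{(k)}-\beta^{(k)})=a_k(\alpha)^\top g_k+\sqrt n\,\alpha^\top(\beta^{(k)}[T]-\beta^{(k)}).$$

Here $a_k$ is linear in $\alpha_T$, and $\|a_k(\alpha)\|^2=V_k(\alpha,T)$ lies between $b\|\alpha_T\|^2$ and $\|\alpha_T\|^2/b$. By the Cauchy–Schwarz inequality, the last term moves the empirical distribution by at most $\operatorname{Bias}(T)^{1/2}$.

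Fix $T$ and $\alpha$. Let $\widehat F$ be the empirical distribution function of the variables $a_k(\alpha)^\top g_k$, and let $F=\mathbb E\widehat F$. Since $\operatorname{Var}\widehat F(x)\le K^{-1}e^{-cx^2}$,

$$\mathbb E\,d(\widehat F,F)\le\int\mathbb E|\widehat F(x)-F(x)|\,\mathrm dx\le C/\sqrt K .$$

By the bounded differences inequality, $d(\widehat F,F)\le C\eta$ except with probability $\exp(-C'K\eta^2)$. Here $K\eta^2=\ell/\eta^2$, and $C'$ can be made as large as we wish.

Take an $(\eta/\sqrt\ell)$-net of the unit ball of $\mathbb R^T$ for each $T\subseteq S$. The total number of points is at most $2^s(3\sqrt\ell/\eta)^s\le\exp(C\ell/\eta^2)$, so a union bound covers them all. By (8.9), $K^{-1}\sum_k\|g_k\|\le C\sqrt\ell$ with probability at least $1-1/p$. Moving $\alpha_T$ to the nearest net point then changes both distributions by at most $C\eta$. This proves the bound for part 3.

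For part 4, take $\alpha$ on the unit sphere of $\mathbb R^T$. There $\|a_k(\alpha)\|\ge\sqrt b$, and $a_k/\|a_k\|$ is $C$-Lipschitz. The same argument applies to this map. ∎

### 8.3 Proofs of Theorem 5.2 and Proposition 6.1

All our priors have the form $B=\theta g^\top$ with $\theta\in\mathbb R^p$. The vector $g$ is either $N(0,I_K)$ (the *Gaussian prior*) or the vector of ones (the *constant prior*). Given the design, let $\mu_k=X^{(k)}\theta$ and $\mu_k'=X^{(k)}\theta'$. After $g$ is integrated out, the laws of the responses under $\theta$ and $\theta'$ satisfy

$$\operatorname{KL}\le\begin{cases}\frac12\sum_k\|\mu_k-\mu_k'\|^2(\|\mu_k\|+\|\mu_k'\|)^2&\text{(Gaussian prior)},\\[2pt] \frac12\sum_k\|\mu_k-\mu_k'\|^2&\text{(constant prior)}.\end{cases} \tag{8.15}$$

For the first line, note that $y^{(k)}\sim N(0,I+\mu_k\mu_k^\top)$. For covariances $\Omega,\Omega'\succeq I$, the sum of the two divergences is

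$$\tfrac12\operatorname{tr}\big[\Omega'^{-1}(\Omega-\Omega')\Omega^{-1}(\Omega-\Omega')\big]\le\tfrac12\|\Omega-\Omega'\|_F^2 .$$

We also use Fano's inequality in the form

$$P(\mathcal E)\le\frac{\operatorname{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal E))}. \tag{8.16}$$

By Markov's inequality, under either prior at least half of the $|g_k|$ exceed $1/20$ with probability at least $0.92$. Suppose that this happens, that $\widehat S\subseteq S$, and that $n\|\theta_{S\setminus\widehat S}\|^2\ge x/2$. Take $\alpha$ to be the unit vector along $\theta_{S\setminus\widehat S}$. Then $V_k(\alpha,\widehat S)=0$, and the scaled error in task $k$ has absolute value at least $\sqrt{x/2}\,|g_k|$. Using the test function $\min\{1,|\cdot|\}$, we obtain

$$\operatorname{Bias}(\widehat S)\ge cx,\qquad D\ge c\min\{1,\sqrt x\}. \tag{8.17}$$

We first obtain the term $s\log p$.

PROPOSITION 8.4. *Under (A1), or under (A3) with $\Sigma=I$, the conclusion of Theorem 5.2 holds with $\ell$ in place of $L$.*

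*Proof.* Let $m=\lceil s/2\rceil$. Draw $S'$ uniformly among sets of size $m-1$, draw $j$ uniformly outside $S'$, and put $S=S'\cup\{j\}$. Use the Gaussian prior if $K\ge\ell$ and the constant prior otherwise. Choose $\tau$ so that $x=nm\tau^2$ equals $c_0\psi(\ell/K)$, with $c_0\le1$.

Let $P$ and $Q$ be the joint laws of $(S',j)$ and the data under $\theta=\tau\mathbf 1_S$ and $\theta=\tau\mathbf 1_{S'}$, respectively. By (8.15), averaged over the design if it is random, $\operatorname{KL}(P\|Q)$ is at most $CKx^2/m$ for the Gaussian prior and $CKx/m$ for the constant prior. In both cases it is at most $Cc_0\log p$.

Let $\mathcal E=\{\widehat S\setminus S'=\{j\}\}$. Under $Q$, the index $j$ is independent of the data given $S'$. Hence $Q(\mathcal E)\le1/(p-m+1)\le2/p$. Under $P$, the index $j$ is uniform on $S$ given $S$ and the data. So for small $c_0$ and large $p$, (8.16) gives

$$\mathbb E_P\Big[\frac{|\widehat S|}{m}\mathbf 1\{\widehat S\subseteq S\}\Big]=P(\mathcal E)\le\frac14 .$$

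With probability at least $1/2$, therefore, either $\widehat S\not\subseteq S$ or at least half of $S$ is missed. Now apply (8.17). ∎

*Proof of Proposition 6.1.* Let $m=\lceil s/2\rceil$, $S=\{1,\dots,m\}$ and $\theta=\tau\mathbf 1_S$. Use the Gaussian prior with $n\tau^2=c_0\sqrt{\log p/K}$. For $j\in S$, the event $j\in\widehat S\subseteq S$ implies $\|\zeta_j\|>\max_{i>m}\|\zeta_i\|$. This inequality would have probability $1/(p-m+1)$ if $\zeta_j$ were $N(0,I_K)$.

In fact $\zeta_j$ is $N(0,(1+n\tau^2)I_K)$ and is independent of the null rows. Its divergence from $N(0,I_K)$ is at most $c_0^2\log p$. By (8.16), $\Pr(j\in\widehat S\subseteq S)\le1/4$. We conclude as above, with $x=nm\tau^2$. ∎

For the term $s^3\log^2p/n$, we hide a set of weak variables that can imitate any one relevant variable. Hiding a sparse direction in both the coefficients and the covariance is the idea of [5]. We arrange the construction so that the noise variance stays fixed, and we analyze it through mutual information.

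Let $s\ge2$, $p\ge s^3$ and $m=\lfloor s/2\rfloor$. Fix a nonempty $J\subseteq[m]=\{1,\dots,m\}$. Let $R$ be a uniform $m$-subset of $\{m+1,\dots,p\}$, and put $u_R=\mathbf 1_R/\sqrt m$. Given $a\in(0,1/2]$ and $h>0$, set $\tau=ah/\sqrt{1-a^2}$. Define the following laws of the data, with $R$ and $g$ integrated out:

$$\begin{aligned}P_0:&\quad\Sigma=I,&&\theta=\tau\mathbf 1_J+hu_R;\\ P_j\ (j\in J):&\quad\Sigma=I+a(e_ju_R^\top+u_Re_j^\top),&&\theta=\tau\mathbf 1_{J\setminus\{j\}}+hu_R/\sqrt{1-a^2}.\end{aligned}$$

All these parameters are allowed by (A3).

Put $z=Xu_R$. Under $P_j$ we have $z=aX_j+\sqrt{1-a^2}\,z'$, where $z'$ is standard Gaussian and independent of $X_{[m]}$. Under $P_0$, put $z'=z$. In every case

$$X\theta=\tau X\mathbf 1_J+hz' .$$

Thus $(X_{[m]},z',Y)$ has the same law under all hypotheses and for all $R$, where $Y$ is the original response matrix.

Let $I_0$ be the conditional mutual information $I(z';Y\mid X_{[m]})$. It is at most the expected divergence between the laws of $Y$ with and without the term $hz'$. By (8.15),

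$$I_0\le\begin{cases}CK\,nh^2\,(nh^2+n|J|\tau^2)&\text{(Gaussian prior)},\\ K\,nh^2/2&\text{(constant prior)}.\end{cases} \tag{8.18}$$

LEMMA 8.3. *There is an absolute constant $c_1\in(0,1/4)$ with the following property. If $p\ge p_0$ and $na^2+I_0\le2c_1\ell$, then $\operatorname{TV}(P_0,P_j)\le1/10$ for all $j\in J$.*

*Proof.* Let $\mathcal V=(X_{[m]},Y)$, and let $X'$ consist of the other columns of $X$. Let $Q$ be the law under which $\mathcal V$ has its common marginal and $X'$ is an independent standard Gaussian matrix. It suffices to show that each hypothesis is within total variation distance $1/20$ of $Q$.

Fix a hypothesis. The vector $z$ is marginally $N(0,I_n)$, and the chain rule gives

$$I(z;\mathcal V)\le-\tfrac n2\log(1-a^2)+I_0\le2c_1\ell .$$

Let $f$ be the density of $(\mathcal V,z)$ with respect to the product of its marginals. It does not depend on $R$. Given $R$, the matrix $X'(I-u_Ru_R^\top)$ is independent of $(\mathcal V,z)$ and has the same law as under $Q$. So the likelihood ratio of the hypothesis with respect to $Q$ is $\mathbb E_Rf(\mathcal V,X'u_R)$.

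Put $\Lambda=(m\log p)/8\ge\ell/24$ and $\widetilde f=f\,\mathbf 1\{f\le e^\Lambda\}$. Under the joint law, $\log f$ has mean $I(z;\mathcal V)$, and its negative part has mean at most $1$. Hence the mass removed by truncation is

$$\delta=\Pr(\log f>\Lambda)\le(2c_1\ell+1)/\Lambda\le48c_1+24/\log p .$$

Let $\pi(\mathcal V)$ be the integral of $\widetilde f(\mathcal V,\cdot)$ against $N(0,I_n)$. Then $\pi\le1$ and $\mathbb E(1-\pi)=\delta$.

Take an independent copy $R'$ of $R$, and let $i=|R\cap R'|$. Under $Q$, the vectors $X'u_R$ and $X'u_{R'}$ are standard Gaussian with correlation $\varrho=i/m$. For such a pair $(z_1,z_2)$, Gaussian hypercontractivity [17] states that $\mathbb E\,\varphi(z_1)\varphi(z_2)\le\|\varphi\|_{1+\varrho}^2$. Since $\widetilde f^{1+\varrho}\le e^{\Lambda\varrho}\widetilde f$, we get

$$\mathbb E_Q\big[\widetilde f(\mathcal V,X'u_R)\,\widetilde f(\mathcal V,X'u_{R'})\mid\mathcal V\big]\le e^{2\Lambda\varrho}=p^{i/4}.$$

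If $i=0$, the left side equals $\pi^2$. The probability of overlap $i$ is at most $(m^2/(p-m))^i\le p^{-i/3}$. Therefore

$$\operatorname{Var}_Q(\mathbb E_R\widetilde f\mid\mathcal V)\le\sum_{i\ge1}p^{-i/12}.$$

By the triangle inequality, $\mathbb E_Q|\mathbb E_Rf-1|\le2\delta+(\sum_{i\ge1}p^{-i/12})^{1/2}$. This is at most $1/10$ for small $c_1$ and large $p$. ∎

*Proof of Theorem 5.2.* Proposition 8.4 covers (A1). It also covers (A3) when $s\ell\le n$, since then $L\le2\ell$. So assume (A3) and $s\ell>n$. Then $s\ge2$ and $L\le2s\ell^2/n$.

Take $J=[m]$ and $a^2=c_1\ell/n$. Choose $h$ so that $x=nm\tau^2$ equals $c_2\psi(L/K)$. Use the Gaussian prior if $K\ge L$ and the constant prior otherwise. Since $h\le\tau/a$ and $m\ge s/3$,

$$nh^2\le\frac{x}{ma^2}\le\frac{6x\ell}{c_1L}\le\frac{6x}{c_1}.$$

By (8.18), $I_0\le Cc_2^2\ell/c_1^2$ for the Gaussian prior, and $I_0\le3c_2\ell/c_1$ for the constant prior. So Lemma 8.3 applies when $c_2$ is small.

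If some parameter has $\Pr(\widehat S\not\subseteq S)\ge1/10$, we are done. Otherwise $P_j(j\in\widehat S)\le1/10$, because $j$ is irrelevant under $P_j$. Hence $P_0(j\in\widehat S)\le1/5$ for every $j\in J$. By Markov's inequality, at least half of $J$ is missed with $P_0$-probability at least $3/5$. Now (8.17) completes the proof. ∎

### 8.4 Proof of Theorem 5.3

Work on the event that (A2) holds and (5.7) is feasible. Let $T$ be the screening set of Algorithm 2, and let $\widetilde B=\sqrt{3/n}\,A_T^+Y_1$, padded with zeros. By Lemma 8.2, and by (8.10) applied to all sets of size $s$,

$$n\|\widetilde B-B\|^2\le C\big(\|\Theta-\Theta[T]\|^2+\|A_T^+E_1\|^2\big)\le C(K+\ell).$$

With $Y$ the original response matrix, define

$$\check\beta_1^\top=e_1^\top\widetilde B+w_1^\top(Y-X\widetilde B)/\sqrt n .$$

The stated decomposition holds with $r^\top=\sqrt n\,e_1^\top(W^\top A-I)(B-\widetilde B)$. The matrix $B-\widetilde B$ has at most $2s$ nonzero rows, so (5.7) gives

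$$\|r\|^2\le\nu^2n\|B-\widetilde B\|^2\le C(\ell/n)(K+\ell).$$

Also $\|w_1\|\le2$ and $w_1^\top A_1\ge1-\nu\ge1/2$ when $C_0$ is large. Since $\|A_1\|\le2$, we have $\|w_1\|\ge1/4$.

For the converse, take $J=\{1\}$, the constant prior, $a^2=c_1\ell/n$ and $h^2=c_1\ell/(nK)$. By (8.18) and Lemma 8.3, $\operatorname{TV}(P_0,P_1)\le1/10$. The first row of $B$ is $\tau\mathbf 1_K$ under $P_0$ and zero under $P_1$. So under one of the two laws, any estimator has $\|\check\beta_1-\beta_1\|\ge\tau\sqrt K/2$ with probability at least $9/20$. Since $n\tau^2\ge na^2h^2=c_1^2\ell^2/(nK)$, the lower bound follows. ∎
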